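# FINE-GRAINED PARALLEL INCOMPLETE LU FACTORIZATION IN RANDOM ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chow–Patel algorithm computes an incomplete LU factorization by parallel fixed-point sweeps. We ask what rate of convergence can be guaranteed by the choice of ordering. Let $A$ be an H-matrix that is weakly diagonally dominant by rows and by columns. After a uniformly random symmetric permutation, the expected nonlinear residual norm after $p$ sweeps from the standard initial guess is at most $(p+8)e^{-p/(2e)}\sum_i|a_{ii}|$. This holds regardless of size, conditioning, margin of dominance, and sparsity pattern. For random orderings, the factor $e^{-1/(2e)}\approx0.832$ is the best possible over this class. No rule for choosing the ordering guarantees a factor below $0.792$, and prescribed orderings admit no uniform geometric rate. For general H-matrices in random order, the numbers of sweeps and of Jacobi steps needed to apply the preconditioner accurately to a given vector are logarithmic in the condition number of the scaled comparison matrix. All results assume exact arithmetic.

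**Key words.** incomplete factorization, parallel computing, random ordering, diagonal dominance, records

**AMS subject classifications.** 65F08, 65Y05, 60C05

## 1. Introduction.

Chow and Patel [5] compute an incomplete LU (ILU) factorization by updating all entries of the factors at once and repeating. Each sweep is parallel whatever the ordering of the matrix. The *number* of sweeps, however, depends on the ordering. For the one-dimensional Laplacian in its natural order, for example, the residual decays only algebraically until the number of sweeps is comparable to the size of the matrix. Is slow convergence forced by ill-conditioning, or can it always be removed by reordering?

We show that for H-matrices that are weakly diagonally dominant by rows and by columns it can always be removed, and that one need not look at the matrix to do so. In a uniformly random ordering, the expected residual after $p$ sweeps, relative to the sum of the diagonal magnitudes, is at most

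$$(p+8)\,e^{-p/(2e)}$$

(Theorem 3.3). No parameter of the matrix appears. The bound covers every sparsity pattern, including that of the complete factorization, and it allows asynchronous updates within each sweep. The constant $2e$ is sharp. Even an ordering tailored to each matrix cannot replace $2e=5.436\ldots$ by a number below $4.311\ldots$ (Theorem 4.1).

The same ordering accelerates iterative triangular solves. For an H-matrix whose scaled comparison matrix has condition number $\kappa$, $O(\log(\kappa/\varepsilon))$ sweeps and Jacobi steps apply the preconditioner to a given vector with expected error $\varepsilon$ (Theorem 5.1). A prescribed ordering can require order $\sqrt\kappa$ steps even for a symmetric matrix.

Random orderings can increase fill and weaken an ILU preconditioner [8]. We therefore prove all the upper bounds for orderings that are random only within prescribed blocks. Shuffling inside the blocks of an $h$-level nested dissection retains the usual fill bounds, and it multiplies our bounds on the number of sweeps by about $h$. Our results concern convergence to the ILU factors of the chosen ordering. They do not bound the cost of a sweep or the quality of those factors.

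**Background and related work.** Local convergence and finite termination of the sweeps are proved in [5], together with bounds on the Jacobian. Adaptive patterns were introduced in [1]. Jacobi triangular solves are studied in [4, 6], and the recent paper [6] remarks on how little convergence theory is available for iterative triangular solves. We know of no earlier analysis of the sweeps in random order, and of no geometric rate that is uniform over weakly diagonally dominant matrices.

Random orders are known to shorten dependency chains in greedy graph algorithms [2, 10]. That mechanism does not explain our result, since for a dense pattern the chains have length of order $n$ in every ordering. We show instead that long chains carry little numerical weight. Kyng and Sachdeva [11] use a random elimination order to control the variance of sampled Cholesky factors. The parallel solvers in [14, 16] achieve polylogarithmic depth and nearly linear work for symmetric diagonally dominant systems. They use different algorithms, with depth bounds that grow with the size of the problem.

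We use several known ideas. Elimination can be described by sums over walks [3], and Malioutov, Johnson, and Willsky [13] analyze Gaussian belief propagation by identifying the walks that each iteration collects. Cutting a sequence recursively at its maximum gives the Cartesian tree [18], and counting records to bound its depth is standard for randomized search trees [17]. For distinct keys the height constant is Devroye's $4.311\ldots$ [7]. Our constant is larger because walks revisit vertices.

## 2. Sweeps as sums over walks.

**2.1. Algorithm, scaling, and initial guess.** Let $A$ be $n\times n$ with nonsingular diagonal part $D$, and let $J=I-D^{-1}A$. Except in section 4.2, $A$ is an *H-matrix*, meaning that $\rho(|J|)<1$. Let $S$ be any set of positions containing the diagonal. The ILU factors $L$ (unit lower triangular) and $U$ (upper triangular) are supported on $S$ and satisfy $(LU)_{ij}=a_{ij}$ there.

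We study Algorithm 2 of [5], whose updates for $(i,j)\in S$ are

$$l_{ij}\leftarrow\Big(a_{ij}-\sum_{k<j}l_{ik}u_{kj}\Big)\Big/u_{jj}\quad(i>j),\qquad u_{ij}\leftarrow a_{ij}-\sum_{k<i}l_{ik}u_{kj}\quad(i\le j).$$

A *sweep* updates every unknown once. Each read returns either the value at the start of the sweep or a value already written during it. A sweep is *synchronous* if only the former values are read. We start from $l_{ij}=a_{ij}/a_{jj}$ and $u_{ij}=a_{ij}$ on $S$, which is the standard initial guess of [5] when $D=I$. The factors after $p$ sweeps are $L_p$ and $U_p$.

Replacing $A$ by $D_1AD_2$, with $D_1,D_2$ nonsingular and diagonal, replaces the iterates by $D_1L_pD_1^{-1}$ and $D_1U_pD_2$. We may therefore describe the iteration for $I-J$. Write its factors as $I-X$ and $I-Y$, where $X$ is strictly lower triangular and $Y$ is upper triangular. The updates become

$$s_{ij}=J_{ij}+\sum_{k<\min(i,j)}x_{ik}y_{kj},\qquad x_{ij}\leftarrow\frac{s_{ij}}{1-y_{jj}},\qquad y_{ij}\leftarrow s_{ij}.\tag{2.1}$$

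**2.2. Excursions and their depth.** A *walk* is a sequence of indices $w=(w_0,\dots,w_\ell)$, $\ell\ge0$, with nonzero weight $J(w)=\prod_{t=1}^{\ell}J_{w_{t-1}w_t}$. Since $\rho(|J|)<1$, the weights of all walks are absolutely summable.

An *excursion* is a walk with $\ell\ge1$ whose interior terms $w_1,\dots,w_{\ell-1}$ are all smaller than both endpoints. An excursion from $j$ to $j$ is a *loop* at $j$. Different sequences of loops at $j$ concatenate to different walks, so summability implies that the loops at $j$ have total absolute weight less than $1$.

A *record* of a sequence is a term strictly larger than all earlier terms. Let $\operatorname{rec}(v)$ be the number of records of $v$, counting the first term.

**DEFINITION 2.1.** *For a sequence $v=(v_1,\dots,v_m)$, let*

$$\delta(v)=\max_{0\le t\le m}\big[\operatorname{rec}(v_t,v_{t-1},\dots,v_1)+\operatorname{rec}(v_{t+1},\dots,v_m)\big].$$

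*The* depth *of an excursion is $\operatorname{dep}(w)=\delta(w_1,\dots,w_{\ell-1})$.*

Extending a sequence at either end cannot decrease $\delta$. A single step has depth $0$, and every excursion has depth at most $2n-2$.

Suppose an excursion from $i$ to $j$ has largest interior term $k$. Cutting at every visit to $k$ gives a unique decomposition into *pieces*, $w=\alpha\beta_1\cdots\beta_r\gamma$ with $r\ge0$. Here $\alpha$ is an excursion from $i$ to $k$, the $\beta_a$ are loops at $k$, and $\gamma$ is an excursion from $k$ to $j$. Then

$$\operatorname{dep}(w)=\max\{1+\operatorname{dep}\alpha,\ 2+\operatorname{dep}\beta_1,\dots,2+\operatorname{dep}\beta_r,\ 1+\operatorname{dep}\gamma\}.\tag{2.2}$$

To see this, read the interior of $w$ outward from any step. Beyond the records inside the piece containing that step, the only further record is $k$. It is met in both directions from a loop, and in one direction from $\alpha$ or $\gamma$.

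**2.3. Reformulation of the sweeps.** Call an excursion *admissible* if its pair of endpoints is in $S$ and all its pieces are admissible. A single step has no pieces. For any $(i,j)$, in $S$ or not, let $\mathcal E_{ij}$ be the set of excursions from $i$ to $j$ whose pieces are all admissible.

**DEFINITION 2.2.** *A $p$-sum for $(i,j)$ is a number $\sum_{w\in F}J(w)$, where $F\subseteq\mathcal E_{ij}$ contains every member of $\mathcal E_{ij}$ of depth at most $p$. It is* minimal *if $F$ contains no other member.*

**LEMMA 2.3.** *No pivot vanishes during the iteration. After $p\ge0$ sweeps, the following hold.*

1. *Each unknown $y_{ij}$ is a $p$-sum for $(i,j)$.*
2. *Each unknown $x_{ij}$ equals $s/(1-t)$, where $s$ is a $p$-sum for $(i,j)$ and $t$ is a $(p-1)$-sum for $(j,j)$.*
3. *For every $(i,j)$, the number $s_{ij}$ formed from these values is a $(p+1)$-sum.*

*For synchronous sweeps all these sums are minimal.*

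*Proof.* The initial guess satisfies 1 and 2 with $p=0$ and $t=0$. Take any values satisfying 1 and 2, and expand each $1/(1-t)$ as a geometric series, which is allowed because $|t|<1$. Then $x_{ik}y_{kj}$ is a sum over excursions $\alpha\beta_1\cdots\beta_r\gamma\in\mathcal E_{ij}$ with interior maximum $k$. Each occurs at most once, by uniqueness of the decomposition. The sum includes all those in which $\alpha$ and $\gamma$ have depth at most $p$ and the loops have depth at most $p-1$. By (2.2), $s_{ij}$ is a $(p+1)$-sum, and it is minimal if the inputs are.

Since $|y_{jj}|<1$, the updates (2.1) are defined, and they produce values satisfying 1 and 2 with $p+1$ in place of $p$. These values also satisfy 1 and 2 for $p$. The argument therefore applies to later updates in the same sweep that read them. ∎

After $2n$ sweeps every sum ranges over the whole of its set $\mathcal E_{ij}$, and the values no longer change. These full sums give the exact factors $L$ and $U$.

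## 3. Convergence theory.

**3.1. Shuffled orderings.** We now regard the indices as fixed vertices whose order is random. The weight of a walk is fixed, while its records depend on the order.

**DEFINITION 3.1.** *Partition the vertices into blocks $V_1,V_2,\dots$. A* shuffled ordering *numbers the blocks in turn, using independent uniformly random orders within the blocks. It has* height at most $h$ *if, along every walk in the undirected graph of $A$, the largest block index seen so far takes at most $h$ values.*

A uniformly random ordering has $h=1$. In nested dissection [9], the blocks are the nodes of a rooted tree, each numbered after its descendants, and edges join a block only to itself, its ancestors, and its descendants. A walk can leave a subtree only by entering an ancestor. The height is thus at most the number of levels, which is $O(\log n)$ for balanced separators.

**LEMMA 3.2.** *Consider a shuffled ordering of height at most $h$, a fixed walk $v$ in the undirected graph of $A$, and a real $z\ge1$. If $v$ has at most $m\ge1$ distinct vertices, then*

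$$\mathbb E\operatorname{rec}(v)\le h(1+\ln m),\qquad \mathbb E\,z^{\operatorname{rec}(v)}\le\binom{m+hz-1}{m}.\tag{3.1}$$

*If $v$ has $m\ge0$ terms, then*

$$\Pr[\delta(v)\ge p]\le z^{-p/2}\binom{m+hz}{m}.\tag{3.2}$$

*Proof.* Cut $v$ into the at most $h$ stretches on which the largest block index seen so far is constant. In each stretch, keep only the first occurrences of the vertices of that block. This gives fixed sequences of distinct vertices from different blocks, with lengths $m_a$ summing to at most $m$. Their records are exactly the records of $v$.

In a uniformly random permutation, the events that the $k$th term is a record are independent and have probabilities $1/k$ [15]. This gives the first bound in (3.1), and also

$$\mathbb E\,z^{\operatorname{rec}(v)}=\prod_a\binom{m_a+z-1}{m_a}.$$

This product is one term of the coefficient of $\zeta^{\sum m_a}$ in the $h$th power of $(1-\zeta)^{-z}$. The coefficients of $(1-\zeta)^{-hz}$ are nondecreasing, which proves the second bound.

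For (3.2), let $R_t$ and $R'_t$ be the two record counts in Definition 2.1. Markov's inequality and the arithmetic-geometric mean inequality give

$$z^{p/2}\Pr[\delta(v)\ge p]\le\sum_{t=0}^m\frac{\mathbb E z^{R_t}+\mathbb E z^{R'_t}}2\le\sum_{t=0}^m\binom{t+hz-1}{t}=\binom{m+hz}{m}.\qquad∎$$

We will also use the following consequence of Bernoulli's inequality:

$$\binom{m+\sigma}{m}=\prod_{k=1}^m\Big(1+\frac\sigma k\Big)\le(m+1)^\sigma,\qquad\sigma\ge1.\tag{3.3}$$

**3.2. A uniform rate.** Let $\mathcal D$ be the class of H-matrices satisfying

$$|a_{ii}|\ge\sum_{j\ne i}|a_{ij}|\quad\text{and}\quad|a_{ii}|\ge\sum_{j\ne i}|a_{ji}|\qquad\text{for all }i.$$

This class contains the Laplacian of every connected weighted graph with a Dirichlet condition at one or more vertices. Put $d_i=|a_{ii}|$ and $\tau=\sum_i d_i$, and define

$$\Delta_p=\frac1\tau\sum_{i,j}\big|(L_pU_p-LU)_{ij}\big|.$$

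The terms of the sum with $(i,j)\in S$ make up the nonlinear residual norm used in [5, (4.1)]. That norm is therefore at most $\tau\Delta_p$.

**THEOREM 3.3.** *Let $A\in\mathcal D$ be given a shuffled ordering of height at most $h$. The pattern $S$ and the schedule of updates may depend on the ordering. For every $p\ge1$,*

$$\mathbb E\,\Delta_p\le(p+8h)\exp\Big(-\frac{p}{2eh}\Big).$$

*In particular, $\mathbb E\,\Delta_p\le(p+8)e^{-p/(2e)}$ for a uniformly random ordering.*

The proof uses two Markov chains. The *forward chain* moves from $i$ to $j\ne i$ with probability $|a_{ij}|/d_i$, and the *backward chain* does so with probability $|a_{ji}|/d_i$. Each is killed with the remaining probability. Define the *mass* of a walk as $\mu(w)=d_{w_0}|J(w)|$. Then

$$\mu(w)=d_{w_0}\Pr_{w_0}[\text{forward chain follows }w]=d_{w_\ell}\Pr_{w_\ell}[\text{backward chain follows }w\text{ in reverse}].\tag{3.4}$$

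Let $M_p$ be the total mass of all excursions of depth at least $p$, admissible or not. We need two lemmas.

**LEMMA 3.4.** *For $A\in\mathcal D$, every ordering, and every $p\ge1$, we have $\tau\Delta_p\le2M_p$.*

*Proof.* Take $x_{ij}=y_{ij}=0$ outside $S$. Multiplying the factors gives

$$\frac{(L_pU_p-A)_{ij}}{a_{ii}}=\begin{cases}s_{ij}-y_{ij},&i\le j,\\ s_{ij}-x_{ij}(1-y_{jj}),&i>j.\end{cases}\tag{3.5}$$

The same identity holds for the exact factors, and for them it vanishes on $S$. If $(i,j)\notin S$ or $i\le j$, Lemma 2.3 therefore shows that $(L_pU_p-LU)_{ij}/a_{ii}$ is a difference of two $p$-sums for $(i,j)$. In the remaining case, write $x_{ij}=s/(1-t)$ as in that lemma. The entry is then

$$(s_{ij}-s)+x_{ij}(y_{jj}-t).$$

A difference of two $p$-sums involves only excursions of depth greater than $p$, each at most once. These differences contribute at most $M_p$ to $\tau\Delta_p$.

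Both $y_{jj}$ and $t$ are $(p-1)$-sums, so $d_j|y_{jj}-t|$ is at most the mass of the loops at $j$ of depth at least $p$. Moreover, $x_{ij}$ is a sum over distinct walks, each an excursion from $i$ to $j$ followed by loops at $j$. In reverse, these are trajectories from $j$ stopped on first exceeding $j$. By (3.4), $\sum_{i>j}d_i|x_{ij}|\le d_j$. The terms $x_{ij}(y_{jj}-t)$ thus also contribute at most $M_p$. ∎

The next lemma shows that long excursions have little expected mass, however ill-conditioned $A$ is.

**LEMMA 3.5.** *Under the assumptions of Theorem 3.3, let $Q_k$ be the total mass of the excursions with at least $k$ interior terms. For every integer $m\ge1$,*

$$\sum_{k=0}^{m-1}\mathbb E\,Q_k\le2\tau h(1+\ln m).$$

*Proof.* An excursion with $w_0\le w_\ell$ ends at the first positive time at which it reaches a vertex not smaller than $w_0$. Hence the ways of completing a given initial segment have total forward probability at most $1$. The contribution of these excursions to $Q_k$ is therefore at most the mass of the $k$-step walks with $w_0>w_1,\dots,w_k$. By (3.4), this mass is

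$$\sum_jd_j\Pr_j[\text{the backward chain is alive at time }k\text{ and sets a record then}].$$

Summing over $k<m$ counts the records among the first $m$ terms of the backward chain. The chain does not depend on the ordering, so (3.1) bounds the expectation by $\tau h(1+\ln m)$. Excursions with $w_0>w_\ell$ are handled by reversing them and exchanging the two chains. ∎

*Proof of Theorem 3.3.* Let $K=e^{p/(2eh)}$, and fix a walk $w$ with at least one step whose interior $v$ has $m$ terms. By (3.2) with $z=e$ and by (3.3),

$$\Pr[\delta(v)\ge p]\le\min\Big\{1,\Big(\frac{m+1}K\Big)^{eh}\Big\}\le\frac{\min\{\lceil K\rceil,m+1\}}K.$$

The event $\delta(v)\ge p$ is independent of the event that $w$ is an excursion. Indeed, the latter is impossible if an endpoint occurs in $v$. Otherwise it is unaffected by permuting the vertices of $v$ among themselves within each block, whereas $\delta(v)$ depends only on their relative order.

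Multiply by $\mu(w)\Pr[w\text{ is an excursion}]$ and sum over $w$. An excursion with $m$ interior terms is counted in $\min\{\lceil K\rceil,m+1\}$ of the numbers $Q_0,\dots,Q_{\lceil K\rceil-1}$. Lemma 3.5 gives

$$\mathbb E\,M_p\le\frac1K\sum_{k<\lceil K\rceil}\mathbb E\,Q_k\le\frac{2\tau h(2+\ln K)}K.$$

By Lemma 3.4, $\mathbb E\,\Delta_p\le(8h+2p/e)/K\le(p+8h)/K$. ∎

For a given matrix, $M_p$ depends only on the ordering. Markov's inequality and a union bound therefore show that, with probability at least $1-\eta$, a single shuffled ordering satisfies

$$\Delta_p\le\eta^{-1}p(p+1)(p+8h)e^{-p/(2eh)}$$

for all $p\ge1$, all patterns, and all schedules simultaneously.

## 4. Lower bounds.

**4.1. Sharpness of the rate.** The iteration terminates on each H-matrix, so a rate is meaningful only if it holds uniformly over a class.

**THEOREM 4.1.** *Consider synchronous sweeps with the full pattern, applied to the symmetric matrices in $\mathcal D$ with positive diagonal and nonpositive off-diagonal entries. Let $C>0$ and $0<\theta<1$ be independent of the matrix and of $p\ge1$.*

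*(a) If $\mathbb E\,\Delta_p\le C\theta^p$ always holds for a uniformly random ordering, then $\theta\ge e^{-1/(2e)}$.*

*(b) If each matrix has an ordering for which $\Delta_p\le C\theta^p$ for all $p$, then $\theta\ge e^{-1/c_*}>0.792$. Here $c_*=4.311\ldots$ is the root greater than $2$ of $c\ln(2e/c)=1$.*

*(c) The bound $\Delta_p\le C\theta^p$ cannot hold for all matrices and all orderings.*

All three parts use the same reduction. Here $J\ge0$ and $LU=A$. By (3.5) and the minimality in Lemma 2.3, for $i\le j$ the entry $(L_pU_p-A)_{ij}$ is the mass of the excursions from $i$ to $j$ of depth exactly $p+1$. Let $W_p$ be the mass of the excursions with $w_0\le w_\ell$ and depth greater than $p$. Then $W_p\le\tau\sum_{q\ge p}\Delta_q$, so the assumed bound implies

$$W_p/\tau\le C'\theta^p,\qquad C'=C/(1-\theta),\tag{4.1}$$

with an expectation on the left in part (a). We may test (4.1) on singular graph Laplacians, by multiplying their off-diagonal entries by $1-\varepsilon$ and applying monotone convergence as $\varepsilon\downarrow0$.

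Part (a) needs a special family of trees and is proved in Appendix A.

*Proof of* (b). Take the complete graph on $n$ vertices, whose Laplacian is the same in every ordering. Start a random walk at a uniform vertex $w_0$ and stop it when it next reaches a vertex not smaller than $w_0$. Then $W_p/\tau$ is the probability that this excursion has depth greater than $p$.

Fix $m$ and let $n\to\infty$. With probability tending to $1$, the vertices $w_0,\dots,w_m$ are distinct, and their relative order is then uniform. With probability $1/(m+1)$ the first is the largest. In that case the depth is at least $\delta(w_1,\dots,w_m)$, and these $m$ terms are still in uniform order.

For distinct terms there are no loops in (2.2). The maximum is in a uniform position, so $\delta(w_1,\dots,w_m)$ is distributed as the number of levels of a random binary search tree on $m$ keys. By Devroye's theorem [7], this number divided by $\ln m$ tends to $c_*$ in probability. For $0<c<c_*$ and large $m$, (4.1) gives $C'\theta^{\lfloor c\ln m\rfloor}\ge1/(2m+2)$. Hence $\theta\ge e^{-1/c}$, and we let $c\uparrow c_*$. ∎

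*Proof of* (c). Take the path on $n\ge3$ vertices with unit weights, in its natural order. By the gambler's ruin formula, the loops at $n$ that reach vertex $1$ have total mass $1/(n-1)$. Each has depth at least $2n-3$, as one sees by reading outward from a step leaving vertex $1$. Since $\tau=2(n-1)$, we get $W_{2n-4}/\tau\ge1/(2n^2)$. This contradicts (4.1) for large $n$. ∎

**4.2. General SPD matrices.** Diagonal dominance cannot be replaced by positive definiteness, even with a bounded condition number. Let $A$ have unit diagonal and all off-diagonal entries equal to $16/n$. It is the same in every ordering, and for large $n$ it is positive definite with spectral condition number below $18$.

Use synchronous sweeps and the full pattern. For fixed $p$ and $n\to\infty$, induction in (2.1) shows that $y_{jj}=O(1/n)$ and that the off-diagonal unknowns equal $n^{-1}\phi_p(\min(i,j)/n)+O(n^{-2})$, where

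$$\phi_0=-16,\qquad\phi_{p+1}(t)=-16+\int_0^t\phi_p(u)^2\,du.$$

For $p\ge1$ we have $\phi_p\ge2^{p+4}$ on $[\frac12-2^{-p-1},1]$. This holds for $\phi_1(t)=256t-16$, and the induction step is $-16+2^{-p-2}2^{2p+8}\ge2^{p+5}$. Telescoping the strictly upper triangular entries of (3.5) gives

$$\liminf_{n\to\infty}\sum_{q=0}^{p-1}\Delta_q\ge\int_{1/2}^1(1-t)\,|\phi_p(t)-\phi_0|\,dt\ge2^{p+1}.$$

On this family the residuals are not even uniformly bounded.

## 5. Approximate triangular solves.

Following [5, section 5], we now replace both triangular solves by Jacobi iterations. Let $N=I-\operatorname{diag}(U_p)^{-1}U_p$. Performing $p$ sweeps, and then $p$ Jacobi steps from zero for each factor, applies the operator

$$C_p=\Big(\sum_{a=0}^{p-1}N^a\Big)\operatorname{diag}(U_p)^{-1}\Big(\sum_{b=0}^{p-1}(I-L_p)^b\Big).$$

In the next theorem, all matrices are indexed by the original vertices, and the matrix power is defined by its binomial series.

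**THEOREM 5.1.** *Let $A=I-J$ be any H-matrix with unit diagonal, given a shuffled ordering of height at most $h$. For any pattern and schedule, any $p\ge1$, and any $z\ge1$,*

$$\mathbb E\,\big|C_p-(LU)^{-1}\big|\le(hz+1)\,z^{-p/2}\,(I-|J|)^{-(hz+1)}\qquad\text{entrywise}.$$

*Proof.* Cut a walk $w$ at each term that is at least as large as all earlier terms, or at least as large as all later terms. This divides it uniquely into excursions, which come in three groups.

1. Before the first visit to its maximum, the walk repeatedly makes some loops at its current record and then an excursion to a higher vertex. These are the walks in the expansion of $N^a$, with $a=\operatorname{rec}(w)-1$.
2. It then makes some loops at its maximum. These are the walks in the expansion of $\operatorname{diag}(U_p)^{-1}$.
3. Finally, it repeatedly makes an excursion to a lower vertex and some loops there. These are the walks in the expansion of $X^b$, where $b+1$ is the number of records of the reversed walk.

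By Lemma 2.3, an entry of $(LU)^{-1}$ is thus the sum of $J(w)$ over the walks between its two indices for which all these excursions are admissible. The same entry of $C_p$ is the sum over a subset of these walks. If $\delta(w)\le p$, then $a,b<p$ and every excursion in the decomposition has depth at most $p-2$, because its two endpoints are additional records. Such a walk belongs to the subset. Hence

$$\big|C_p-(LU)^{-1}\big|_{ij}\le\sum_{w:\,i\to j,\ \delta(w)>p}|J(w)|.$$

For a walk with $\ell$ steps, (3.2) gives

$$\Pr[\delta(w)>p]\le z^{-p/2}\binom{\ell+1+hz}{\ell+1}\le(hz+1)z^{-p/2}\binom{\ell+hz}{\ell}.$$

The result follows from $\sum_\ell\binom{\ell+hz}{\ell}|J|^\ell=(I-|J|)^{-(hz+1)}$. ∎

Let $\kappa=\|(I-|J|)^{-1}\|_1$, which is at most the $1$-norm condition number of the comparison matrix $I-|J|$. Taking $z=3$ gives, for every fixed vector $f$,

$$\mathbb E\,\|C_pf-(LU)^{-1}f\|_1\le(3h+1)\,3^{-p/2}\kappa^{3h+1}\|f\|_1.$$

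Thus $p=O(h\log(2\kappa)+\log(1/\varepsilon))$ suffices for expected error $\varepsilon\|f\|_1$. With the full pattern, this is the error in solving $Ax=f$.

For comparison, take $A=\operatorname{tridiag}(-\frac12,1,-\frac12)$, for which $\kappa=\Theta(n^2)$, and let $f$ be the middle coordinate vector. In the natural order, $C_p$ couples only vertices at distance less than $p$, so $p=\Omega(\sqrt\kappa)$ is necessary. In any order, (2.1) shows that the factors couple only vertices at distance at most $2^p$, and so $C_p$ has range at most $2p\,2^p$. No ordering can therefore improve on the order $\log\kappa$.

Under diagonal dominance, the triangular solves alone satisfy a bound that does not involve $\kappa$.

**THEOREM 5.2.** *Under the assumptions of Theorem 3.3, for all $p,k\ge1$,*

$$\mathbb E\,\|N^k\|_\infty\le(n+1)^{eh}e^{-k},\qquad\mathbb E\,\|(I-L_p)^k\|_1\le(n+1)^{eh}e^{-k}.$$

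*Proof.* Row $i$ of $N^k$ is a sum over distinct walks from $i$, each stopped at its $(k+1)$st record. Its absolute sum is at most the probability that the forward chain from $i$ sets more than $k$ records. By (3.1) with $z=e$ and $m=n$, and by (3.3), the expectation of this probability is at most $e^{-k}(n+1)^{eh-1}$. Summing over $i$ proves the first bound. For the second, apply the same argument to the columns of $(I-L_p)^k=DX^kD^{-1}$, using (3.4) and the backward chain. ∎

In a uniformly random ordering, $e\ln(n+1)+\ln(1/\varepsilon)$ Jacobi steps therefore give expected relative error at most $\varepsilon$ in each triangular solve. For the exact factor of the tridiagonal example in its natural order, $\|N^k\|_\infty=1-k/n$ for $k\le n$.

## 6. Conclusions and future work.

The Chow–Patel sweeps collect walks in the order of their two-sided record counts. A random ordering makes these counts logarithmic in the length of the walk. On H-matrices that are weakly diagonally dominant by rows and columns, this gives a uniform expected convergence factor of exactly $e^{-1/(2e)}$ per sweep. The same counts control Jacobi iteration on the triangular factors.

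Two questions remain open. The best uniform factor attainable by choosing the ordering for each matrix lies between $e^{-1/c_*}$ and $e^{-1/(2e)}$, and we do not know its value. Also, we have treated symmetric matrices through the LU form of the algorithm. The square root form [5, Algorithm 3] has different iterates, to which Lemma 2.3 does not directly apply.

## Appendix A. Proof of Theorem 4.1(a).

We construct a weighted tree on $n$ vertices that, with probability bounded below, has a vertex from which a random walk is likely to set almost $e\ln n$ records. Joining two such walks gives an excursion of depth almost $2e\ln n$. The vertex is found by a branching process argument of the kind used in [7].

We use two facts about random walks on weighted graphs [12, Chap. 2]. The walk from $o$ reaches $\omega$ before returning to $o$ with probability $1/(d_oR)$, where $R$ is the effective resistance between them. Also, hitting probabilities are unchanged by series reduction and by removing dangling subtrees that contain no target.

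**The trees.** Fix $1<\lambda<e$ and a large integer $b$, and let $r=\lceil\lambda\ln b\rceil$. For an integer $g\ge1$, put $\Gamma=24b^2g^2$. The tree $T_0$ is a single vertex, its root. For $1\le j\le g$, form $T_j$ from $b$ copies of $T_{j-1}$ and $b$ stars $Z_1,\dots,Z_b$. Each star has $(2b)^{j-1}$ vertices, and $Z_k$ has center $c_k$. The new edges are as follows:

- edges within a star have weight $\Gamma^2$;
- $c_k$ is joined to $c_{k+1}$ with weight $\Gamma$, for $k<b$;
- $c_1$ is joined to the root of each copy of $T_{j-1}$ with weight $1$.

The root of $T_j$ is $c_1$, and $T_j$ has $(2b)^j$ vertices. We test (4.1) on the Laplacian of $T_g$, for which $\tau\le2\Gamma^2(2b)^g$.

Let $T'$ be one of the copies of $T_{j-1}$ in a copy of $T_j$. Say that the star $Z_k$ of that $T_j$ *leads* $T'$ if

$$\max Z_k>\max(T'\cup Z_1\cup\dots\cup Z_{k-1}).$$

Call $T'$ *good* if at least $r$ stars lead it. Call the ordering *favorable* if there is a copy $\{o\}$ of $T_0$ such that the copies of $T_0,\dots,T_{g-1}$ containing $o$ are all good.

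**LEMMA A.1.** *For large $b$, a uniformly random ordering is favorable with probability at least $q>0$, where $q$ does not depend on $g$.*

*Proof.* The $2b$ parts of a copy of $T_j$ have equal size, so their maxima are in uniformly random order. That order and the relative orders inside the parts are mutually independent. Starting from $T_g$ and descending through good copies thus gives the first $g$ generations of a Galton–Watson process. Its mean offspring is $b\Pr[\xi\ge r]$, where $\xi$ is a sum of independent Bernoulli variables with means $1/(k+1)$, $1\le k\le b$. It suffices to show that this mean exceeds $1$, since the process then survives forever with positive probability.

We have

$$\Pr[\xi=r]=\frac{E_r}{b+1},\qquad E_r=\sum_{1\le k_1<\dots<k_r\le b}\frac1{k_1\cdots k_r}.$$

Let $\sigma=\sum_{r^2<k\le b}1/k$, so that $\sigma\sim\ln b$. Expanding $\sigma^r$ and removing the terms with a repeated index gives, for large $b$,

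$$r!\,E_r\ge\sigma^r-\binom r2\sigma^{r-2}\sum_{k>r^2}k^{-2}\ge\frac{\sigma^r}2.$$

By Stirling's formula, $(\sigma^r/r!)^{1/r}\to e/\lambda>1$. Hence $E_r\to\infty$ as $b\to\infty$. ∎

**LEMMA A.2.** *For a favorable ordering, $W_{2rg-2}\ge1/(36g^2)$.*

*Proof.* Run the random walk from $o$. For $1\le j\le g$, consider the copy of $T_j$ containing $o$, and let $T'$ be the copy of $T_{j-1}$ containing $o$. The walk stays in $T'$ until it first reaches $c_1$. Two kinds of failure can then occur.

1. After first reaching $c_1$, the walk crosses an edge of weight $1$ before reaching $c_b$. There are at most $b+1$ such edges at $c_1$, and the conductance from $c_1$ to $c_b$ is $\Gamma/(b-1)$. The probability is at most $b^2/\Gamma$.
2. For some $k$, after first reaching $c_k$, the walk leaves $Z_k$ before visiting $\max Z_k$. The edges leaving $Z_k$ have total weight at most $3\Gamma$, while $\max Z_k$ is either $c_k$ or is joined to it with weight $\Gamma^2$. The probability is at most $3b/\Gamma$.

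The probability of any failure, for any $j$, is at most $4gb^2/\Gamma=1/(6g)$.

Suppose there is no failure. When the walk first visits $\max Z_k$, it has seen only vertices of $T'\cup Z_1\cup\dots\cup Z_k$. Each leading star therefore supplies a record, and the walk sets at least $rg+1$ records, counting $o$. Its last record is the highest vertex $\omega$ of $T_g$, and $\omega\ne o$ because $\{o\}$ is good.

We have $d_o=1$, and the resistance between $o$ and $\omega$ is at most $2g+b/\Gamma+\Gamma^{-2}\le3g$. The walk thus reaches $\omega$ before returning to $o$ with probability at least $1/(3g)$. Let $\mathcal G$ be the set of walks from $o$ to $\omega$ that have at least $rg+1$ records and contain neither endpoint in their interior. Then

$$\sum_{\gamma\in\mathcal G}J(\gamma)\ge\frac1{3g}-\frac1{6g}=\frac1{6g}.$$

For $\gamma,\gamma'\in\mathcal G$, the reverse of $\gamma$ followed by $\gamma'$ is a loop at $\omega$. By symmetry of the Laplacian, its mass is $d_oJ(\gamma)J(\gamma')=J(\gamma)J(\gamma')$. It visits $o$ exactly once, so distinct pairs give distinct loops. Reading its interior outward from the step leaving $o$ gives at least $rg$ records to the left and $rg-1$ to the right. Its depth is at least $2rg-1$. Summing over the pairs proves the lemma. ∎

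*Proof of Theorem* 4.1(a). The two lemmas and (4.1) give, for all large $g$,

$$C'\theta^{2rg-2}\ge\frac{q}{72\,g^2\,\Gamma^2\,(2b)^g}.$$

Since $\Gamma$ is polynomial in $g$, taking $g$th roots and letting $g\to\infty$ yields $\theta^{2r}\ge1/(2b)$. Letting $b\to\infty$ gives $\theta\ge e^{-1/(2\lambda)}$. Finally, let $\lambda\uparrow e$. ∎

## REFERENCES

[1] H. Anzt, E. Chow, and J. Dongarra, *ParILUT—A new parallel threshold ILU factorization*, SIAM J. Sci. Comput., 40 (2018), pp. C503–C519.

[2] G. E. Blelloch, J. T. Fineman, and J. Shun, *Greedy sequential maximal independent set and matching are parallel on average*, in Proceedings of SPAA, 2012.

[3] B. A. Carré, *An algebra for network routing problems*, J. Inst. Math. Appl., 7 (1971), pp. 273–294.

[4] E. Chow, H. Anzt, J. Scott, and J. Dongarra, *Using Jacobi iterations and blocking for solving sparse triangular systems in incomplete factorization preconditioning*, J. Parallel Distrib. Comput., 119 (2018), pp. 219–230.

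[5] E. Chow and A. Patel, *Fine-grained parallel incomplete LU factorization*, SIAM J. Sci. Comput., 37 (2015), pp. C169–C193.

[6] S. Dargaville and C. C. Pain, *A comparison of parallel iterative methods for ILU triangular solves*, arXiv:2611.00552, 2026.

[7] L. Devroye, *A note on the height of binary search trees*, J. ACM, 33 (1986), pp. 489–498.

[8] I. S. Duff and G. A. Meurant, *The effect of ordering on preconditioned conjugate gradients*, BIT, 29 (1989), pp. 635–657.

[9] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973), pp. 345–363.

[10] M. T. Jones and P. E. Plassmann, *A parallel graph coloring heuristic*, SIAM J. Sci. Comput., 14 (1993), pp. 654–669.

[11] R. Kyng and S. Sachdeva, *Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple*, in Proceedings of FOCS, 2016.

[12] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

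[13] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, *Walk-sums and belief propagation in Gaussian graphical models*, J. Mach. Learn. Res., 7 (2006), pp. 2031–2064.

[14] R. Peng and D. A. Spielman, *An efficient parallel solver for SDD linear systems*, in Proceedings of STOC, 2014.

[15] A. Rényi, *Théorie des éléments saillants d'une suite d'observations*, Ann. Fac. Sci. Univ. Clermont-Ferrand, 8 (1962), pp. 7–13.

[16] S. Sachdeva and Y. Zhao, *A simple and efficient parallel Laplacian solver*, in Proceedings of SPAA, 2023.

[17] R. Seidel and C. R. Aragon, *Randomized search trees*, Algorithmica, 16 (1996), pp. 464–497.

[18] J. Vuillemin, *A unifying look at data structures*, Comm. ACM, 23 (1980), pp. 229–239.
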